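# Composition, Hypothesis Testing and Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy definition should be explainable as a limit on hypothesis tests, and its parameter should add up without waste when mechanisms are composed. Definitions based on Rényi divergence have the second property. Balle, Barthe, Gaboardi, Hsu and Sato showed that Rényi divergence lacks the first. We ask whether any other divergence can do better.

We assume only data processing and adaptive composition. We prove that, under many repetitions, every such divergence becomes a weighted maximum of Rényi divergences. These maxima are therefore the only divergences that compose without loss, and pure differential privacy is the only lossless definition with a hypothesis testing interpretation. We then prove that, under heavy subsampling, every composable divergence with this interpretation either loses square-root composition or agrees with Gaussian differential privacy up to scale. Consequently, any such definition that admits the Gaussian mechanism overestimates some compositions by a factor of at least $\pi/2$. This constant is optimal in the high-privacy regime, and tests with any finite number of outcomes do not lower it.

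## 1 Introduction

Two features make differential privacy [DMNS06] usable. Its guarantee can be stated as a bound on the error rates of every test for the presence of an individual [WZ10, KOV15]. Also, the guarantees of separate steps can be added, even when each step is chosen after seeing the earlier outputs.

Adding $(\varepsilon,\delta)$ parameters is wasteful. This led to zero-concentrated, Rényi and truncated concentrated differential privacy (zCDP, RDP, tCDP) [BS16, Mir17, BDRS18], under which $n$ runs of a mechanism cost exactly $n$ times one run. Balle et al. [BBGHS20] identified what is given up in exchange. They call a divergence *$k$-generated* when decision rules with $k$ outcomes determine it, so that $k=2$ is the hypothesis testing interpretation. They prove that Rényi divergence is not $k$-generated for any finite $k$. Gaussian differential privacy (GDP) [DRS22] makes the opposite choice. It is $2$-generated, but its composition rule is not exact for general mechanisms.

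Optimal conversions between these particular definitions have since been found [ALCKS21, RGCSK26, CPA26]. They leave open whether the conflict is an accident of the divergences tried so far. We show that it is not. Our results cover every definition that bounds one real-valued divergence satisfying data processing and adaptive composition. These are the properties on which relational program logics for privacy are built [BO13, SBGHK19].

We study such a divergence in two limits. When a mechanism is repeated many times, only Rényi divergences survive. The reason is that an analyst can use the privacy loss observed so far to decide which Rényi order matters, and then run the best available mechanism for that order. When a mechanism is heavily subsampled and the divergence is finitely generated, only GDP survives. The reason is that a finite decision problem has a piecewise linear value, and an adaptive analyst can exploit its corners.

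The closest earlier result is due to Mu, Pomatto, Strack and Tamuz [MPST21]. They compare pairs of distributions in large samples, and deduce that a divergence with data processing that is *exactly additive* on all products is an average of Rényi divergences. We use their comparison theorem. Their classification does not cover zCDP, tCDP, GDP or $(\varepsilon,\delta)$-DP, none of which is additive. Ours assumes only the composition *inequality*, and it produces maxima instead of averages.

Su [Su24] shows that data processing makes a divergence a function of the trade-off curve. Limits of repeated composition of trade-off curves are studied in [DRS22, PMK25]. The factor $\pi/2$ is known for randomized response under GDP itself; see [RHLMTL26]. To our knowledge, none of these works limits what other divergences can achieve.

Our contributions are as follows.

1. We prove an adaptive simulation theorem for pairs of distributions (Theorem 4).
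2. We show that every composable divergence is asymptotically a weighted maximum of Rényi divergences, and we classify the lossless ones (Theorem 5 and Corollary 6).
3. We show that pure differential privacy is the only lossless definition that is $k$-generated for a finite $k$ (Theorem 7).
4. We show that GDP governs every finitely generated composable divergence under heavy subsampling (Theorem 8). The resulting cost is exactly $\pi/2$ (Theorem 9).
5. We characterize RDP of a single order (Theorem 11).

## 2 Background: hypothesis testing and Rényi divergences

### 2.1 Divergences and decision rules

A *pair* $E=(P,Q)$ consists of two probability distributions with the same finite support. It describes the outputs of a mechanism on two adjacent inputs, and it is *trivial* if $P=Q$. We impose our axioms only on such pairs, so the results apply to any divergence defined on a larger class.

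A *post-processing* of $E$ is a pair $\gamma E=(\gamma(P),\gamma(Q))$, where $\gamma$ is a probabilistic decision rule with finitely many outcomes. We write $E\otimes F$ for the pair of product distributions and $E^n$ for the $n$-fold product. The *power function* of $E$ maps $q$ to the largest $P$-probability of a randomized test whose $Q$-probability is $q$. It is concave and piecewise linear. By Blackwell's theorem [Bla53], $F$ is a post-processing of $E$ if and only if the power function of $F$ lies below that of $E$.

A *divergence* $\Delta$ assigns a number in $[0,\infty)$ to each pair. Following [BBGHS20], its *$k$-cut* is $\overline{\Delta}^k(E)=\sup_\gamma\Delta(\gamma E)$, where $\gamma$ ranges over rules with $k$ outcomes. The divergence is *$k$-generated* if $\overline{\Delta}^k=\Delta$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The divergence of GDP is
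$$\Gamma(E)=\max_{A:\;0<Q(A)<1}\big(\Phi^{-1}(P(A))-\Phi^{-1}(Q(A))\big)^2,$$
with $\Gamma=0$ on trivial pairs. It is $2$-generated. Moreover, $\Gamma(E)\le\mu^2$ holds exactly when $E$ is a post-processing of $(\mathcal N(\mu,1),\mathcal N(0,1))$ [DRS22].

### 2.2 Rényi divergences

The Rényi divergence of order $\alpha$ is
$$D^\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha},$$
extended by continuity to $\alpha=1$ and $\alpha=\infty$. We index both directions by the compact interval $\mathbb T=[-\infty,\infty]$. Put $\alpha(t)=\max(t,1-t)$ and
$$R_t(E)=\begin{cases}D^{\alpha(t)}(P\|Q)&t\ge1/2,\\ D^{\alpha(t)}(Q\|P)&t\le1/2.\end{cases}$$
For real $t\notin\{0,1\}$ we have
$$R_t(E)=\frac{\Lambda_E(t)}{\alpha(t)-1},\qquad\text{where }\Lambda_E(t)=\log\sum_xP(x)^tQ(x)^{1-t}.$$

We use the following standard facts [vEH14]. Each $R_t$ satisfies data processing and is additive on products. The map $t\mapsto R_t(E)$ is continuous on $\mathbb T$ and does not decrease as $t$ moves away from $1/2$. If $E$ is nontrivial, then $R_t(E)>0$ and $\Lambda_E''>0$. Finally, $\Lambda_E(0)=\Lambda_E(1)=0$, $\Lambda_E'(1)=R_1(E)$ and $\Lambda_E'(0)=-R_0(E)$.

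**Theorem 1** ([MPST21, Theorem 1]). *If $R_t(E)>R_t(F)$ for all $t\in\mathbb T$, then $F^n$ is a post-processing of $E^n$ for all large $n$.*

The strict inequalities at $t=\pm\infty$ supply the genericity condition of that paper.

## 3 Composable divergences

### 3.1 Composition and regularization

Let $E=(P,Q)$ be a pair, and let $F_x=(P_x,Q_x)$ be a pair for each outcome $x$ of $E$. Their *adaptive composition* $E\ltimes(F_x)$ has distributions $P(x)P_x(y)$ and $Q(x)Q_x(y)$.

**Definition 2.** A divergence $\Delta$ is *composable* if it vanishes on trivial pairs, satisfies $\Delta(\gamma E)\le\Delta(E)$, and satisfies
$$\Delta(E\ltimes(F_x))\le\Delta(E)+\max_x\Delta(F_x).$$
Its *regularization* is
$$\Delta^{\rm reg}(E)=\lim_n\frac{\Delta(E^n)}n=\inf_n\frac{\Delta(E^n)}n,$$
which exists by subadditivity. We call $\Delta$ *lossless* if $\Delta(E^n)=n\Delta(E)$ for all $E$ and $n$.

Other composition rules often take this form after a change of scale. For example, $\Gamma$ is composable [DRS22], and so is $-\log(1-\mathrm{TV})$. Definitions with several parameters can be restricted to a ray. For fixed $\varepsilon,\delta>0$, the least $r$ for which a pair satisfies $(r\varepsilon,r\delta)$-DP is a composable divergence.

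Taking $E$ trivial shows that a data-independent mixture of pairs costs at most the largest of their costs. A probabilistic rule on a finite set is a mixture of deterministic rules. So, as in [BBGHS20], the $k$-cut of a composable divergence is a maximum over finitely many deterministic rules.

**Definition 3.** The *Rényi envelope* of a bounded function $w:\mathbb T\to[0,\infty)$ is
$$\Delta^w(E)=\sup_{t\in\mathbb T}w(t)R_t(E).$$

Bounding an envelope means bounding each Rényi divergence by a prescribed curve. The familiar definitions have the following weights, which are zero where not listed.

| Privacy | Weight |
|---|---|
| pure DP | $w(\pm\infty)=1$ |
| RDP of order $\alpha$ | $w(\alpha)=1$ |
| zCDP | $w(t)=1/t$ for $1<t<\infty$ |
| tCDP with threshold $\omega$ | $w(t)=1/t$ for $1<t<\omega$ |

Each $R_t$ is composable. For real $t\notin\{0,1\}$ this follows from
$$e^{\Lambda_{E\ltimes(F_x)}(t)}=\sum_xP(x)^tQ(x)^{1-t}e^{\Lambda_{F_x}(t)},$$
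and the remaining orders follow by continuity. Hence every envelope is composable and lossless.

### 3.2 Adaptive simulation

Theorem 1 needs a single pair that wins at all orders. With adaptivity, the winner may depend on the order.

**Theorem 4.** *Let $E,F_1,\dots,F_J$ be pairs such that*
$$\max_jR_t(F_j)>R_t(E)\qquad\text{for all }t\in\mathbb T.$$
*For every $\eta\in(0,1)$ there are $n\ge1$ and $n'\ge(1-\eta)n$ such that $E^{n'}$ is a post-processing of an adaptive composition of $n$ steps. Each step runs one of the $F_j$, chosen using earlier outputs and data-independent coins.*

The proof is in Appendix A.1.

### 3.3 Every composable divergence is asymptotically Rényi

For a composable $\Delta$, define
$$w_\Delta(t)=\inf_{F\text{ nontrivial}}\frac{\Delta(F)}{R_t(F)}.$$
This is an infimum of continuous functions on $\mathbb T$. It is therefore bounded and upper semicontinuous, and $w_\Delta(t)R_t(E)$ attains its maximum over $t$.

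**Theorem 5.** *For every composable divergence $\Delta$ and every pair $E$,*
$$\Delta^{\rm reg}(E)=\max_{t\in\mathbb T}\,w_\Delta(t)R_t(E).$$

*Proof.* We may assume that $E$ is nontrivial. By definition, $\Delta(E^n)\ge n\,w_\Delta(t)R_t(E)$, which gives one inequality.

For the other, fix $r>\max_tw_\Delta(t)R_t(E)$. For each $t$ there are a pair $F$ and a number $c>\Delta(F)$ with $(r/c)R_t(F)>R_t(E)$. This inequality persists in a neighbourhood of $t$. By compactness there are $d>0$, pairs $F_1,\dots,F_J$ and numbers $c_j>\Delta(F_j)$ such that
$$\max_j\,(r/c_j)R_t(F_j)\ge R_t(E)+d\qquad\text{for all }t.$$

Put $F_j'=F_j^{\lfloor mr/c_j\rfloor}$, so that $\Delta(F_j')\le mr$. The functions $t\mapsto R_t(F_j)$ are bounded. Hence, for large $m$, we have $\max_jR_t(F_j')>R_t(E^m)$ for all $t$.

Theorem 4 and composability now give $\Delta(E^{mn'})\le nmr$ for some $n'\ge(1-\eta)n$. Thus $\Delta^{\rm reg}(E)\le r/(1-\eta)$. Let $\eta\to0$ and let $r$ decrease to the maximum. ∎

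**Corollary 6.** *A divergence is composable and lossless if and only if it is a Rényi envelope. More generally, if $\Delta$ is composable and $n\Delta(E)\le K\Delta(E^n)$ for all $E$ and $n$, then*
$$\Delta^{w_\Delta}\le\Delta\le K\Delta^{w_\Delta}.$$

*Proof.* The hypothesis gives $\Delta^{\rm reg}\le\Delta\le K\Delta^{\rm reg}$. Apply Theorem 5. ∎

Suppose a lossless $\Delta$ is defined on all discrete distributions, satisfies data processing there, and is lower semicontinuous under pointwise convergence. Then $\Delta=\Delta^{w_\Delta}$ holds there too, with the convention $0\cdot\infty=0$. Indeed, truncating the output and mixing in a little uniform noise gives pairs in our sense that converge to the given distributions. Data processing and lower semicontinuity make both sides converge along these pairs.

## 4 Hypothesis Testing Interpretation of Composable Divergences

### 4.1 Lossless divergences

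The negative result of [BBGHS20] extends from Rényi divergence to every lossless divergence, with one exception.

**Theorem 7.** *Let $2\le k<\infty$. A divergence is composable, lossless and $k$-generated if and only if, for some $a,b\ge0$,*
$$\Delta(P,Q)=\max\{a\,D^\infty(P\|Q),\;b\,D^\infty(Q\|P)\}.$$

For a symmetric adjacency relation, bounding a nonzero divergence of this form is exactly pure differential privacy.

*Proof.* The displayed divergence is an envelope. It is $2$-generated, because a binary rule can isolate an outcome of extreme likelihood ratio.

Conversely, Theorem 5 gives $\Delta=\Delta^w$ with $w=w_\Delta$. Put
$$\Delta_0=\max\{w(\infty)R_\infty,\;w(-\infty)R_{-\infty}\}\le\Delta,$$
and suppose that $\Delta(E)>\Delta_0(E)$ for some $E$. Take the product of $E$ with a pair having $k+1$ distinct likelihood ratios, all close to $1$. This does not decrease $\Delta$, and it changes $\Delta_0$ arbitrarily little. So we may assume that $E$ has more than $k$ distinct likelihood ratios.

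A deterministic rule $\gamma$ with $k$ outcomes must merge two outcomes with different ratios. The strict form of Jensen's inequality then gives $R_t(\gamma E)<R_t(E)$ for every finite $t$.

Choose $t$ with $\Delta(\gamma E)=w(t)R_t(\gamma E)$. If $t$ is finite, then $\Delta(\gamma E)<\Delta(E)$. If $t$ is infinite, then $\Delta(\gamma E)\le\Delta_0(E)<\Delta(E)$. There are finitely many such rules, so $\overline\Delta^k(E)<\Delta(E)$. This contradicts $k$-generatedness. ∎

### 4.2 Divergences that are not lossless

We now drop losslessness. For $E=(P,Q)$ and $0<\theta\le1$, let
$$E_\theta=(\theta P+(1-\theta)Q,\;Q).$$
This pair arises when the individual's record is used with probability $\theta$. For nontrivial $E$, the value $\Gamma(E_\theta)$ has order $\theta^2$. A fixed GDP budget therefore pays for order $\theta^{-2}$ steps, which is square-root composition.

**Theorem 8.** *Let $\Delta$ be composable and $k$-generated for a finite $k$, and let*
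$$c=\sup_{F\text{ nontrivial}}\frac{\Delta(F)}{\Gamma(F)}\in[0,\infty].$$
*Then, for every nontrivial pair $E$,*
$$\limsup_{\theta\to0}\frac{\Delta(E_\theta)}{\Gamma(E_\theta)}=c.$$
*If $k=2$ or $c=\infty$, the upper limit is a limit.*

The constant does not depend on $E$. If $c=\infty$, then $\Delta(E_\theta)/\theta^2\to\infty$ for every nontrivial $E$, so the composition rule of $\Delta$ cannot certify square-root composition. Otherwise the bound $\Delta\le c\,\Gamma$ is asymptotically attained on every subsampled pair. The proof is in Appendix A.2.

## 5 Applications

### 5.1 The cost of a hypothesis testing interpretation

For $n$ runs of $E$, the composition rule charges $n\Delta(E)$. The true value is asymptotically $n\Delta^{\rm reg}(E)$. We define the *overhead* of a nonzero composable $\Delta$ in the high-privacy regime by
$$\kappa(\Delta)=\sup_{E\text{ nontrivial}}\;\limsup_{\theta\to0}\frac{\Delta(E_\theta)}{\Delta^{\rm reg}(E_\theta)}.$$
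The numerator is positive, because by Theorem 1 every pair is a post-processing of a power of $E_\theta$. A zero denominator gives $\infty$. Nonzero Rényi envelopes have overhead $1$.

We say that $\Delta$ *admits the Gaussian mechanism* if
$$B=\sup\{\Delta(F):\Gamma(F)\le1\}<\infty.$$
By data processing, this holds whenever $\Delta$ is the restriction of a divergence that is finite on $(\mathcal N(1,1),\mathcal N(0,1))$.

**Theorem 9.** *Let $\Delta$ be a nonzero composable divergence that admits the Gaussian mechanism. If $\Delta$ is $k$-generated for a finite $k$, then $\kappa(\Delta)\ge\pi/2$. The $2$-generated divergence $\Gamma$ has $\kappa(\Gamma)=\pi/2$.*

So the least possible overhead is $\pi/2$ for every finite $k\ge2$, and it is $1$ for $k=\infty$.

*Proof.* A Rényi divergence is the supremum of its values on finite partitions [vEH14]. Hence $\sup\{R_t(F):\Gamma(F)\le1\}=\alpha(t)/2$, and so $w_\Delta(t)\le2B/\alpha(t)$. Theorem 5 gives
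$$\Delta^{\rm reg}\le BZ,\qquad\text{where }Z(E)=\sup_{t\in\mathbb R}\frac{2R_t(E)}{\alpha(t)}=\sup_{t\in\mathbb R\setminus\{0,1\}}\frac{2\Lambda_E(t)}{t(t-1)}.$$

Let $P=(\frac34,\frac14)$ and $Q=(\frac12,\frac12)$, and put $s=\theta/2$. The log-likelihood ratio of $E_\theta$ lies in an interval of length $2\operatorname{artanh}s$. Since $\Lambda_{E_\theta}''$ is a variance of this ratio, it is at most $\operatorname{artanh}^2s$. Since $\Lambda_{E_\theta}$ vanishes at $0$ and $1$, we get $Z(E_\theta)\le\operatorname{artanh}^2s\sim s^2$. On the other hand,
$$\Gamma(E_\theta)=\Phi^{-1}\Big(\frac{1+s}2\Big)^2\sim\frac\pi2s^2.$$
Theorem 8 now gives $\kappa(\Delta)\ge\frac cB\cdot\frac\pi2$, and $0<B\le c$.

Appendix A.3 proves that $\kappa(\Gamma)\le\pi/2$. ∎

### 5.2 Conversions between composable divergences

In [BBGHS20], conversions to differential privacy are found by comparing privacy regions. For long repetitions, conversions between any two composable definitions are found by comparing weights.

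**Corollary 10.** *Let $\Delta_1,\Delta_2$ be composable and let $K\ge0$. Then $\Delta_1^{\rm reg}\le K\Delta_2^{\rm reg}$ if and only if $w_{\Delta_1}\le Kw_{\Delta_2}$.*

*Proof.* One direction is Theorem 5. For the other, additivity of $R_t$ gives $w_\Delta(t)=\inf_F\Delta^{\rm reg}(F)/R_t(F)$. ∎

For example, data processing from the Gaussian pair gives $Z\le\Gamma$. The proof of Theorem 9 gives $\Gamma^{\rm reg}\le Z$. Since $Z$ is lossless, $\Gamma^{\rm reg}=Z$. Thus GDP regularizes to twice the zCDP parameter, taken over both directions and all orders $\alpha\ge1/2$.

## 6 A characterization of Rényi differential privacy

Call $\Delta$ *additive* if $\Delta(E\otimes F)=\Delta(E)+\Delta(F)$ for all $E$ and $F$. Without adaptivity, every average of Rényi divergences qualifies [MPST21]. With adaptivity, only single orders remain.

**Theorem 11.** *A divergence is composable and additive if and only if it equals $aR_t$ for some $a\ge0$ and $t\in\mathbb T$.*

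*Proof.* We have seen that $aR_t$ has both properties. Conversely, an additive divergence is lossless. By Theorem 5 and upper semicontinuity, the set
$$T(E)=\{t:w_\Delta(t)R_t(E)=\Delta(E)\}$$
is nonempty and closed. Additivity of $\Delta$ and of $R_t$ gives $T(E\otimes F)\subseteq T(E)\cap T(F)$. So any finitely many of these sets intersect. By compactness, one $t$ belongs to all of them, and $\Delta=w_\Delta(t)R_t$. ∎

## 7 Conclusion

For privacy definitions measured by one number, hypothesis testing and lossless composition are compatible only in pure differential privacy. Lossless composition forces a bound on a Rényi curve. A hypothesis testing interpretation together with square-root composition forces GDP in the high-privacy limit, at a cost of $\pi/2$.

These results do not restrict accountants that track an entire trade-off curve. We leave open whether the upper limit in Theorem 8 is always a limit for $k\ge3$, and what the least overhead is outside the high-privacy regime.

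## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 4

The strategy follows Chernoff's idea of running the experiment best suited to the current estimate [Che59]. Here the estimated quantity is a Rényi order. Meeting many constraints with one strategy is in the spirit of approachability [Bla56]. Hayashi [Hay09] showed that adaptivity does not improve individual error exponents for classical channels; we use it to reach a whole curve of them at once.

We may assume that $E$ is nontrivial. Write $\Lambda=\Lambda_E$ and $\Lambda_j=\Lambda_{F_j}$.

**Finitely many orders.** The function $R_t(E)$ is continuous and positive on $\mathbb T$. So there is a finite set $T_0\subset\mathbb R\setminus\{0,1\}$ with the following property. For each $t\in\mathbb T$, some $t'\in T_0$ lies between $1/2$ and $t$, endpoints included, and satisfies $R_{t'}(E)\ge(1-\eta/2)R_t(E)$.

The open sets $\{t:R_t(F_j)>R_t(E)\}$ cover $[0,1]$. Choose a grid $T=\{0=t_0<\dots<t_L=1\}$ that contains $T_0\cap[0,1]$ and is so fine that each $[t_l,t_{l+1}]$ lies in one of these sets. Call its index $j(l)$. Then
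$$\Lambda_{j(l)}\le\Lambda\quad\text{on }[t_l,t_{l+1}].\tag{1}$$

**The strategy.** Draw $j_0$ uniformly from $\{1,\dots,J\}$. Let $S_i$ be the log-likelihood ratio of the first $i$ outputs, with $S_0=0$. Choose step $i+1$ as follows.

- If $i\Lambda'(0)<S_i<i\Lambda'(1)$, solve $i\Lambda'(\tau)=S_i$, choose $l$ with $\tau\in[t_l,t_{l+1}]$, and run $F_{j(l)}$.
- Otherwise, run $F_{j_0}$.

Let $A_n$ be the pair of transcript distributions after $n$ steps. Expectations below refer to its second distribution, so that $e^{\Lambda_{A_n}(t)}=\mathbb E\,e^{tS_n}$. We claim that
$$R_t(A_n)\ge nR_t(E)-O(1)\qquad\text{for }t\in T_0.\tag{2}$$

**Orders in $(0,1)$.** Put
$$\ell_i(t)=tS_i-i\Lambda(t),\qquad U_i=\sum_{t\in T}e^{\ell_i(t)}.$$
If step $i+1$ runs $F_j$, then
$$\mathbb E[U_{i+1}\mid\text{past}]=\sum_{t\in T}e^{\ell_i(t)}\,e^{\Lambda_j(t)-\Lambda(t)}.$$

In the first case of the strategy, call $t_l$ and $t_{l+1}$ *leading*. In the second case, call $1$ leading if $S_i\ge i\Lambda'(1)$, and call $0$ leading otherwise. At a leading point the factor $e^{\Lambda_j-\Lambda}$ is at most $1$. This follows from (1) and from the vanishing of $\Lambda_j$ and $\Lambda$ at $0$ and $1$.

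Let $d$ be the smallest grid spacing and let $v=\min_{[0,1]}\Lambda''>0$. Then $\ell_i''\le-iv$ on $[0,1]$. The maximum of $\ell_i$ on $[0,1]$ is attained at or between the leading points. So every other term of $U_i$ is at most $e^{-ivd^2/2}$ times the nearest leading term. It follows that
$$\mathbb E[U_{i+1}\mid\text{past}]\le\big(1+Ce^{-ivd^2/2}\big)U_i,$$
where $C$ does not depend on $i$.

The product of these factors converges, so $\mathbb E\,U_n=O(1)$. Hence $\Lambda_{A_n}(t)\le n\Lambda(t)+O(1)$ for $t\in T$. Dividing by $\alpha(t)-1<0$ proves (2) for $t\in(0,1)$.

**Orders outside $[0,1]$.** Let $t>1$, and choose $j$ with $R_t(F_j)>R_t(E)$. Consider the transcripts with $j_0=j$ and $S_i\ge i\Lambda'(1)$ for all $i<n$. They use only $F_j=(P_j,Q_j)$. Their contribution to $\mathbb E\,e^{tS_n}$ is
$$J^{-1}e^{n\Lambda_j(t)}\;{\Pr}_t\big[S_i\ge i\Lambda'(1)\text{ for all }i<n\big],$$
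where under ${\Pr}_t$ the outputs are independent with law proportional to $P_j^tQ_j^{1-t}$.

Under ${\Pr}_t$, the increments of $S_i$ have mean $\Lambda_j'(t)$. By convexity,
$$\Lambda_j'(t)\ge\frac{\Lambda_j(t)}{t-1}=R_t(F_j)>R_t(E)\ge\Lambda'(1).$$
A random walk with positive drift stays nonnegative forever with positive probability. The displayed probability is therefore bounded below uniformly in $n$, which proves (2).

For $t<0$, the increments have mean $\Lambda_j'(t)\le-R_t(F_j)<\Lambda'(0)$. The same argument applies with the events $S_i\le i\Lambda'(0)$.

**All orders.** Monotonicity in the order and (2) give, uniformly in $t\in\mathbb T$,
$$R_t(A_n)\ge R_{t'}(A_n)\ge(1-\eta/2)\,nR_t(E)-O(1).$$
Put $n'=\lceil(1-\eta)n\rceil$. Since $R_t(E)\ge R_{1/2}(E)>0$, for large $n$ we have $R_t(A_n)>R_t(E^{n'})$ for all $t$. By Theorem 1, $E^{n'm}$ is a post-processing of $A_n^m$ for some $m$. The pair $A_n^m$ is an adaptive composition of $nm$ steps, as required. ∎

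### A.2 Proof of Theorem 8

**Notation.** A *score* is a mean-zero real random variable $\xi$ on a finite probability space with law $Q$. For small $\theta>0$, write
$$\langle\theta\xi\rangle=((1+\theta\xi)Q,\;Q).$$
If $\xi=P/Q-1$, then $\langle\theta\xi\rangle=E_\theta$.

For an integrable mean-zero variable $\xi$, put $H_\xi(b)=\mathbb E(\xi-b)_+$. We write $\zeta\preceq\xi$ if $H_\zeta\le H_\xi$; this is the convex order. We use these standard facts.

- $H_\xi(b)\ge(-b)_+$, and $\operatorname{Var}\xi=2\int\big(H_\xi(b)-(-b)_+\big)\,db$.
- Every conditional expectation of $\xi$ is $\preceq\xi$.
- For scores, $\zeta\preceq\xi$ implies that $\langle\theta\zeta\rangle$ is a post-processing of $\langle\theta\xi\rangle$ [Bla53].

A *quantization* of a variable is its conditional expectation given a finite partition. A square-integrable variable is an $L^2$ limit of quantizations.

Let $G$ be standard normal. For a nonzero score, define
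$$\sigma(\xi)=\max_{A:\;0<Q(A)<1}\frac{\mathbb E[\xi 1_A]}{\varphi(\Phi^{-1}(Q(A)))}.$$
The denominator is the largest value of $\mathbb E[G1_{A'}]$ over events $A'$ of probability $Q(A)$. By the quantile form of the convex order, $\sigma(\xi)\le1$ if and only if $\xi\preceq G$. Differentiating $\Phi^{-1}$ in the definition of $\Gamma$ gives
$$\Gamma(\langle\theta\xi\rangle)\sim\theta^2\sigma(\xi)^2.\tag{3}$$

Put
$$N(\xi)=\limsup_{\theta\to0}\theta^{-2}\Delta(\langle\theta\xi\rangle).$$
By (3), $N(\xi)\le c\,\sigma(\xi)^2$. We must prove equality. The first step uses the central limit phenomenon of [DRS22].

**Lemma 12.** *Every nonzero score satisfies $\liminf_{\theta\to0}\theta^{-2}\Delta(\langle\theta\xi\rangle)\ge c\operatorname{Var}\xi$.*

*Proof.* Let $\Gamma(F)<\mu^2$ with $\mu>0$, and put $n=\lceil\mu^2/(\theta^2\operatorname{Var}\xi)\rceil$. As $\theta\to0$, the log-likelihood ratio of $\langle\theta\xi\rangle^n$ converges in law to $\mathcal N(\pm\mu^2/2,\mu^2)$ under the two distributions. So threshold tests approach every point of the curve $q\mapsto\Phi(\Phi^{-1}(q)+\mu)$.

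The power function of $F$ has finitely many vertices. Apart from $(0,0)$ and $(1,1)$, they lie strictly below this curve. By concavity and Blackwell's theorem, $F$ is a post-processing of $\langle\theta\xi\rangle^n$ for all small $\theta$. Hence $\Delta(F)\le n\Delta(\langle\theta\xi\rangle)$. Let $\theta\to0$, let $\mu^2$ decrease to $\Gamma(F)$, and take the supremum over $F$. ∎

This settles the case $c=\infty$, and the case $c=0$ is trivial. From now on we rescale $\Delta$ so that $c=1$. The function $N$ has the following properties.

- **(N1)** $N(a\xi)=a^2N(\xi)$ for $a>0$, and $N$ is monotone for $\preceq$.
- **(N2)** If a score $\zeta_x$ is drawn after seeing the outcome $x$ of $\xi$, then $N(\xi+\zeta_x)\le N(\xi)+\max_xN(\zeta_x)$.
- **(N3)** $N(\xi)$ is the maximum of $N$ over the quantizations of $\xi$ with at most $k$ cells.

Property (N1) follows from the definition and data processing. For (N2), the pair $\langle\theta(\xi+\zeta_x)\rangle$ is the adaptive composition of $\langle\theta\xi\rangle$ with the pairs $\langle\theta_x\zeta_x\rangle$, where $\theta_x=\theta/(1+\theta\xi(x))\sim\theta$. Property (N3) is $k$-generatedness, since an upper limit commutes with a finite maximum.

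Let $\mathcal C$ be the set of scores with $N\le1$. It contains every quantization of $G$. It is closed under mixtures by (N2), and its members have variance at most $1$ by Lemma 12.

Let $\mathcal F_k$ be the set of maxima of $k$ affine functions on $\mathbb R$. For $f\in\mathcal F_k$, put
$$h(f)=\sup_{\zeta\in\mathcal C}\mathbb Ef(\zeta).$$

**Lemma 13.** *Let $X$ be square-integrable with mean zero. If $\mathbb Ef(X)\le h(f)$ for all $f\in\mathcal F_k$, then $\operatorname{Var}X\le1$.*

*Proof.* Let $\mathcal K\subset\mathbb R^{2k}$ consist of the vectors
$$\big(\Pr[I=i],\;\mathbb E[\zeta1_{I=i}]\big)_{i\le k},$$
where $\zeta\in\mathcal C$ and $I\in\{1,\dots,k\}$ is jointly distributed with $\zeta$. This set is convex. Its support function at $(a_i,b_i)_i$ is $h(f)$, where $f(x)=\max_i(a_i+b_ix)$.

Let $\xi$ be a nonzero quantization of $X$ with cells $A_1,\dots,A_k$, some possibly empty. Then
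$$\sum_i\big(a_i\Pr[A_i]+b_i\mathbb E[X1_{A_i}]\big)\le\mathbb Ef(X)\le h(f).$$
By separation, the vector $(\Pr[A_i],\mathbb E[X1_{A_i}])_i$ lies in the closure of $\mathcal K$. Conditioning on $I$ along an approximating sequence gives scores $\xi_m\in\mathcal C$ with $H_{\xi_m}\to H_\xi$ uniformly on compact sets.

Fix $a\in(0,1)$. On the interval $[a\min\xi,\,a\max\xi]$ we have
$$H_{a\xi}(b)\le aH_\xi(b)+(1-a)(-b)_+<H_\xi(b).$$
Outside this interval, $H_{a\xi}(b)=(-b)_+$. So $a\xi\preceq\xi_m$ for large $m$, and (N1) gives $a^2N(\xi)\le1$. Letting $a\to1$ shows that $\xi\in\mathcal C$.

By (N3), every quantization of $X$ now lies in $\mathcal C$, whatever its number of cells. All of them have variance at most $1$, and so does $X$. ∎

**Lemma 14.** *If some $\beta\in\mathcal C$ has $\sigma(\beta)>1$, then some $X$ satisfies the hypothesis of Lemma 13 and has $\operatorname{Var}X>1$.*

*Proof.* Let $u=H_\beta-H_G$. Since $\beta\not\preceq G$, there is $b_0$ with $u_0=u(b_0)>0$. The function $u$ is $1$-Lipschitz, and
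$$u(b)\ge-\mathbb E(G-|b|)_+\ge-e^{-b^2/2}.$$

*The variable $X$.* For a small $\eta>0$, fixed below, put
$$g(b)=\eta\big(e^{-b^2}-\tfrac12e^{-3b^2/4}\big).$$
For small $\eta$, the function $\varphi+g''$ is a probability density with mean zero. Let $X$ have this density. Integration by parts gives $H_X=H_G+g$ and
$$\operatorname{Var}X=1+2\int g=1+2\eta\sqrt\pi\,\big(1-1/\sqrt3\big)>1.$$

*What must be shown.* Affine terms contribute equally to $\mathbb Ef(X)$ and $h(f)$. So let $f(x)=\sum_im_i(x-b_i)_+$, with all $m_i>0$ and with between $1$ and $k-1$ terms. Then
$$\mathbb Ef(X)-\mathbb Ef(G)=\sum_im_ig(b_i).\tag{4}$$

Fix $s\in(0,1)$ and a quantization $\hat G$ of $G$. Take a first step $\sqrt{1-s^2}\,\hat G$. Then take a fresh step $s\hat G$ or $s\beta$, whichever gives the larger conditional mean of $f$. By (N1) and (N2), the sum lies in $\mathcal C$. Since $f$ is Lipschitz, we may let $\hat G\to G$. With $Y\sim\mathcal N(0,1-s^2)$, this gives
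$$h(f)-\mathbb Ef(G)\ge s\,\mathbb E\Big[\Big(\sum_im_i\,u\Big(\frac{b_i-Y}s\Big)\Big)_+\Big].\tag{5}$$
It suffices to choose $s$ so that the right side of (5) is at least (4). The choice of $s$ may depend on $f$, but $\eta$ may not.

*Choosing a corner.* Let $M=\max_im_ie^{-b_i^2}$, attained at the corner $b_*$ with weight $m_*$. Then
$$\sum_im_ig(b_i)\le\eta M\big(k-\tfrac12e^{b_*^2/4}\big).$$
Put $r=2\sqrt{\log2k}$. If $|b_*|\ge r$, this is at most $0$ and we are done. So assume that $|b_*|<r$, and put $d_i=|b_i-b_*|$. Then
$$m_*\ge M,\qquad m_i\le Me^{2r^2+2d_i^2}.$$

*Choosing a scale.* Fix $L$, depending only on $k$ and $\beta$, such that
$$L\ge4/u_0,\qquad L\ge4(|b_0|+1),\qquad k\,e^{2r^2-L^2/4}\le u_0/4.$$
The intervals $(s/L,\,sL)$ for $s=L^{-2},L^{-4},\dots,L^{-2k}$ are disjoint. So one of them contains none of the $d_i$. Fix the corresponding $s$. Suppose that $y$ satisfies
$$\Big|\frac{b_*-y}s-b_0\Big|\le\frac1L.\tag{6}$$

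If $d_i\le s/L$, then $u((b_i-y)/s)\ge u_0-2/L\ge u_0/2$. This includes the corner $b_*$.

If $d_i\ge sL$, then $|b_i-y|/s\ge d_i/s-|b_0|-1\ge\frac34d_i/s$. Since $s\le1/16$,
$$m_i\,u\Big(\frac{b_i-y}s\Big)\ge-M\exp\Big(2r^2+2d_i^2-\frac9{32}\frac{d_i^2}{s^2}\Big)\ge-Me^{2r^2-L^2/4}.$$

Under (6), the sum in (5) is therefore at least $Mu_0/2-Mu_0/4=Mu_0/4$.

*Choosing $\eta$.* Condition (6) describes an interval of length at least $2L^{-2k-1}$ inside $[-r-|b_0|-1,\;r+|b_0|+1]$. The variance of $Y$ lies in $[\frac12,1]$. So $Y$ falls in this interval with probability at least some $p>0$ that does not depend on $f$.

The right side of (5) is then at least $pL^{-2k}Mu_0/4$, while (4) is at most $\eta kM$. Any sufficiently small $\eta\le pL^{-2k}u_0/(4k)$ works for all $f$. ∎

**The upper limit.** Suppose that $N(\beta)<\sigma(\beta)^2$ for some score $\beta$. After rescaling $\beta$, we have $N(\beta)\le1<\sigma(\beta)$. Lemmas 13 and 14 then contradict each other. Hence $N=\sigma^2$, which by (3) is the first claim.

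**The limit for $k=2$.** Suppose that the lower limit is smaller for some score $\beta$. After rescaling, $\sigma(\beta)>1$ and $\Delta(\langle\theta\beta\rangle)\le\theta^2$ along a sequence $\theta\to0$.

For a score $\xi$, let $\mathcal Z(\xi)$ be the set of points $(\mathbb E\psi,\mathbb E[\xi\psi])$, where $\psi$ ranges over $[0,1]$-valued tests. This is a convex polygon, symmetric about $(\frac12,0)$. The edges of its upper boundary have the values of $\xi$ as slopes and their probabilities as widths. Also, $H_\xi(b)=\max\{m-bq:(q,m)\in\mathcal Z(\xi)\}$.

Let $\hat G$ be a quantization of $G$. The convex hull of $\mathcal Z(\beta)\cup\mathcal Z(\hat G)$ equals $\mathcal Z(\xi)$ for a score $\xi$ with $H_\xi=\max(H_\beta,H_{\hat G})$. Every binary post-processing of $\langle\theta\xi\rangle$ is a mixture of binary post-processings of $\langle\theta\beta\rangle$ and $\langle\theta\hat G\rangle$. Since $\Delta$ is $2$-generated,
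$$\Delta(\langle\theta\xi\rangle)\le\max\{\Delta(\langle\theta\beta\rangle),\Delta(\langle\theta\hat G\rangle)\}\le(1+o(1))\,\theta^2$$
along the sequence. Lemma 12 gives $\operatorname{Var}\xi\le1$. However,
$$\operatorname{Var}\xi\ge\operatorname{Var}\hat G+2\int(H_\beta-H_G)_+,$$
and this exceeds $1$ when $\hat G$ is fine enough. This contradiction completes the proof. ∎

### A.3 The overhead of Gaussian differential privacy

We show that $\kappa(\Gamma)\le\pi/2$. This is a high-privacy form of the conversion from zCDP to GDP studied in [CPA26]. It rests on a convex-order comparison between sub-Gaussian and Gaussian variables, which we believe to be known. We include a proof for completeness.

**Lemma 15.** *For $z\ge0$ and $y=2\Phi(z)-1$, we have $(1-y^2)^2e^{z^2}\operatorname{artanh}y\le y$.*

*Proof.* Put $a=\sqrt{2/\pi}$ and $M(z)=(1-y^2)e^{z^2/2}$. The number $1-y^2$ is the probability that a planar standard Gaussian lies outside $[-z,z]^2$. Polar coordinates give
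$$M(z)=\frac4\pi\int_0^1\frac{e^{-z^2v^2/2}}{1+v^2}\,dv.$$
In particular, $M'\le0$. Since $y=az\int_0^1e^{-z^2v^2/2}\,dv$, we also have $2y/M\ge z/a$.

Concavity of the sine gives $\arctan v\le\frac\pi2\cdot\frac v{1+v^2}$ on $[0,1]$. Integrating by parts,
$$M-e^{-z^2/2}=\frac4\pi\int_0^1z^2v\arctan(v)\,e^{-z^2v^2/2}\,dv\le-\frac{zM'}{a^2}.$$
Therefore
$$\Big(\frac y{M^2}\Big)'=\frac{ae^{-z^2/2}-2yM'/M}{M^2}\ge\frac aM=(\operatorname{artanh}y)'.$$
Both $y/M^2$ and $\operatorname{artanh}y$ vanish at $z=0$, so the claim follows. ∎

Let $\xi$ be a nonzero score, and put
$$V(\xi)=\sup_{\lambda\ne0}\frac{2\log\mathbb Ee^{\lambda\xi}}{\lambda^2}.$$
Recall that $\Gamma^{\rm reg}\ge Z$. Taking $t=\lambda/\theta$ in the definition of $Z$ gives
$$\liminf_{\theta\to0}\theta^{-2}\,\Gamma^{\rm reg}(\langle\theta\xi\rangle)\ge V(\xi).$$
By (3), it remains to show that $V(\xi)\ge\frac2\pi\sigma(\xi)^2$.

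Let $A$ have probability $q=\Phi(-z)\in(0,\frac12]$, and put $y=1-2q$ and $m=\mathbb E[\xi1_A]$. At the point $\lambda=4\operatorname{artanh}y$ used by Kearns and Saul [KS98], we have $\log\mathbb Ee^{\lambda(1_A-q)}=\lambda y/2$. Hence
$$V(1_A-q)\ge\frac y{4\operatorname{artanh}y}.$$
For $y=0$ the right side is read as $1/4$, and the bound follows by letting $\lambda\to0$.

We have $\mathbb E[\xi\mid1_A]=\frac{4m}{1-y^2}(1_A-q)$. Jensen's inequality and Lemma 15 now give
$$V(\xi)\ge\frac{4m^2y}{(1-y^2)^2\operatorname{artanh}y}\ge4m^2e^{z^2}=\frac2\pi\cdot\frac{m^2}{\varphi(z)^2}.$$
Replacing $A$ by its complement leaves the last expression unchanged. Maximizing over $A$ completes the proof. ∎
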